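\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\XS}{\mathcal{X}_S}
\newcommand{\XT}{\mathcal{X}_T}
\newcommand{\XR}{\mathcal{X}_{RA}}
\newcommand{\YS}{\mathcal{Y}_S}
\newcommand{\YT}{\mathcal{Y}_T}
\newcommand{\eps}{\varepsilon}

\title{\LARGE\bf Reach-Avoid Model Predictive Control without a Sampling Margin via Cyclic Horizons and Input Reserve}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This letter determines how much a continuous-time reach-avoid set must be tightened to serve as the terminal set of sampled-data model predictive control. We consider Lipschitz control-affine systems with a vector relative degree, a compact convex input set and a $\mathcal C^2$ guidance-barrier certificate. For sampling period $T$ and a fixed horizon, we reduce the known margin of order $T$ to the sharp order $T^2$. If the terminal feedback stays a positive distance inside the input set, a cyclic horizon removes the margin entirely, with one sampling bound for all states. This requires a regular safety boundary and, for unequal relative degrees, a condition where that boundary meets the target. With an increasing terminal level, every sequence of feasible plans reaches the target by an explicit deadline. Linear examples show that neither the input reserve nor the cyclic horizon can be dropped.
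\end{abstract}

\section{Introduction}

Model predictive control (MPC) handles input and output constraints directly, which makes it a natural tool for reaching a target while avoiding unsafe states. Its guarantees usually rest on an invariant terminal set. Such sets are most easily designed in continuous time, whereas a digital controller holds its input between samples.

Exponential Control Guidance-Barrier Functions (ECGBFs) certify safety and reachability by one inequality \cite{xue}. Barrier backstepping \cite{taylor} extends them to outputs of high relative degree \cite{ding25}. Ding, Bhave and Deka \cite[Theorem 2]{ding26} use the resulting set $\XR=\{\Psi>0\}$ as a terminal set. Under a sampling condition, they obtain recursive feasibility and the existence of a successful policy. In their proof, this condition is $\Psi>\beta(T)/\lambda$, with $\beta(T)$ of order $T$. A fixed period therefore leaves a layer of $\XR$ uncovered. The proof also does not show that the receding-horizon loop itself reaches the target.

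Other sampled-data results have related restrictions. The reach-avoid condition of \cite{wu} needs a slack of order $T$. For safety alone, a margin of order $T^2$ is obtained in \cite{breeden} and used in \cite{chaubey}, provided that a tightened input condition remains feasible. The original safe set is preserved in \cite{bahati} by a correction that relies on the input acting on the barrier's derivative along the boundary. When all relative degrees exceed one, the backstepping certificate has boundary points where the input has no such effect.

In this paper, we strengthen \cite[Theorem 2]{ding26} under the regularity conditions of Assumptions \ref{as:sets} and \ref{as:reg}. The contributions are as follows.
\begin{itemize}
\item With a fixed horizon, a margin of order $T^2$ suffices, even if the terminal feedback saturates.
\item With any positive input reserve and the boundary conditions of Assumption \ref{as:bdry}, no margin is needed, for any vector relative degree. The horizon grows by at most $\max_i\gamma_i$ steps, where $\gamma_i$ are the relative degrees. The certificate inequality need not be strict.
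\item In both cases, an increasing terminal level makes every sequence of feasible plans reach the target, for any cost. The deadline has the continuous-time rate $\lambda$.
\item These margins are optimal in order. There are linear systems that need order $T^2$ if either the horizon is fixed or the reserve is zero.
\end{itemize}
Several tools are known. Cyclic horizons and multi-step terminal conditions appear in \cite{kogel,lazar,lunardi}, and an increasing terminal level is used in discrete time in \cite{ren}. Endpoint matching comes from multirate digital control \cite{monaco}, and second-order holds from sampled-data redesign \cite{grune}. The main new step is Lemma \ref{lem:zero}, which keeps the whole intersample trajectory safe however close it starts to the boundary.

\textit{Notations:} $|\cdot|$ is the Euclidean norm and $\mathbb B$ its closed unit ball. $\overline{\mathcal S}$ is the closure of $\mathcal S$, $\mathcal L_f$ is the Lie derivative along $f$, and $\ln^+=\max\{\ln,0\}$. A \emph{step function} is constant on each sampling interval. The letter $C$ denotes positive constants that may change from line to line and do not depend on $T$ or the initial state.

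\section{Preliminary}

Let $f,G$ be locally Lipschitz, and consider
\begin{equation}\label{eq:sys}
\dot x=f(x)+G(x)u,\qquad y=h(x),
\end{equation}
with $x\in\R^n$, $u\in\U\subset\R^m$ and $y\in\R^m$. The safe and target outputs are $\YS=\{\psi>0\}$ and $\YT=\{\phi<0\}$. Their preimages under $h$ are $\XS$ and $\XT$. A trajectory \emph{arrives} at time $t$ if $x(t)\in\XT$ and $x([0,t])\subset\XS$.

\begin{assumption}\label{as:sets}
The set $\U$ is compact and convex, $\psi$ is $\mathcal C^2$, and $\phi$ is continuous.
\end{assumption}

\begin{problem}
Design an MPC scheme with zero-order hold (ZOH) inputs that stays feasible until arrival and arrives in finite time. The sampling bound must not depend on the initial state, and the terminal set should be tightened as little as possible.
\end{problem}

Let $\gamma=(\gamma_1,\dots,\gamma_m)$ be the vector relative degree, with extreme entries $\gamma_{\min}$ and $\gamma_{\max}$. The coordinates $\eta^i_l=\mathcal L_f^{l-1}h_i$, $1\le l\le\gamma_i$, are taken to be $\mathcal C^1$. They satisfy $\eta_1^i=y_i$ and
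\[
\dot\eta^i_l=\eta^i_{l+1}\ \ (l<\gamma_i),\qquad
\dot\eta^i_{\gamma_i}=a_i(x)+(A(x)u)_i,
\]
where $A$ is the invertible decoupling matrix. Given a locally Lipschitz map $K(\eta)\in\R^m$, put
\[
\kappa(x)=A(x)^{-1}\big(K(\eta(x))-a(x)\big).
\]
Under $u=\kappa(x)$ we have $\dot\eta^i_{\gamma_i}=K_i(\eta)$, so $\eta$ obeys an autonomous equation $\dot\eta=F(\eta)$.

\begin{definition}[Certificate]
A \emph{certificate} is a triple $(\Psi,K,\lambda)$, with $\Psi(\eta)$ of class $\mathcal C^2$ and $\lambda>0$, such that $\Omega=\{\Psi>0\}$ is nonempty and bounded, $\Psi(\eta)\le\psi(y)$ for all $\eta$, and
\begin{equation}\label{eq:cert}
D(\eta):=\nabla\Psi\cdot F-\lambda\Psi\ge0
\quad\text{if } y\in\YS\setminus\YT.
\end{equation}
Its \emph{reach-avoid set} is $\XR=\eta^{-1}(\Omega)\subset\XS$. It has \emph{input reserve} $\rho\ge0$ if $\kappa(x)+\rho\mathbb B\subset\U$ on $\XR\setminus\XT$.
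\end{definition}

We write $\Psi(x)$ for $\Psi(\eta(x))$ and $\Psi_{\max}$ for $\max\Psi$. Reserve zero means only that the terminal feedback is admissible, which is also required in \cite{ding26}.

\begin{assumption}\label{as:reg}
A certificate with reserve $\rho\ge0$ is given. For some bounded open $W\supset\overline\Omega$, the vector relative degree is $\gamma$ on $\eta^{-1}(W)$, and $f,G,\eta,a,A,A^{-1}$ are bounded and Lipschitz there.
\end{assumption}

These bounds take the place of the compact state domain used in the proofs of \cite{ding26}. Internal dynamics are allowed.

Backstepping produces certificates. We recall the construction with full Lie derivatives, so that each virtual control may depend on all outputs.

\begin{lemma}[cf.\ Theorem 2 in \cite{ding25}]\label{lem:back}
Let $\YS$ be nonempty and bounded, and let smooth $\psi$ and $k_1(y)$ satisfy $\nabla\psi\cdot k_1\ge\lambda\psi$ on $\YS\setminus\YT$, with $\lambda>0$. For $1\le l<\gamma_i$, choose $\mu^i_l>0$ and define $e^i_l=\eta^i_{l+1}-k^i_l$ and
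\[
k^i_{l+1}=\mathcal L_Fk^i_l+\tfrac\lambda2e^i_l+
\begin{cases}\mu^i_1\,\partial_i\psi,&l=1,\\
-\mu^i_le^i_{l-1}/\mu^i_{l-1},&l\ge2.\end{cases}
\]
Then $K_i=k^i_{\gamma_i}$ and $\Psi=\psi-\sum_{i,l}(e^i_l)^2/(2\mu^i_l)$ give a certificate. The projection of $\Omega$ onto the outputs is $\YS$.
\end{lemma}

\begin{proof}
By induction, $k^i_l$ depends only on the $\eta^j_p$ with $p\le l$. Thus $\mathcal L_Fk^i_l$ involves $K_j$ only for $\gamma_j\le l$, and the recursion is well defined. Along $F$, with $e^i_{\gamma_i}:=0$, we have $\dot y_i=k_1^i+e^i_1$ and $\dot e^i_l=e^i_{l+1}+k^i_{l+1}-\mathcal L_Fk^i_l$. The cross terms in $\dot\Psi$ cancel, leaving $D=\nabla\psi\cdot k_1-\lambda\psi$. The map $\eta\mapsto(y,e)$ is a triangular diffeomorphism, which gives the claims on $\Omega$.
\end{proof}

\section{Recursively Feasible Reach-avoid MPC}

Section \ref{sec:reserve} shows how to obtain an input reserve. Section \ref{sec:zoh} carries the certificate over to ZOH inputs, first with a second-order margin and then with none. Section \ref{sec:mpc} derives the MPC guarantees.

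\subsection{Construction of a Reach-avoid Set with Input Reserve}\label{sec:reserve}

A reserve can be requested in the synthesis program of \cite{ding26} by tightening the input bounds. When the system can be held at rest, classical time scaling \cite{hollerbach} supplies one without an input-constrained program.

\begin{theorem}\label{thm:scale}
Let $(\Psi,K,\lambda)$ be a certificate, possibly violating the input constraint, and let $\YS$ be bounded. Let $W_0$ be a bounded open neighborhood of
\[
\{\eta: y\in\overline{\YS},\ \eta^i_l=0\text{ for all }l\ge2\}.
\]
Suppose that on $\eta^{-1}(W_0)$ the relative degree and regularity conditions of Assumption \ref{as:reg} hold, and $-A^{-1}a+2\rho\mathbb B\subset\U$ for some $\rho>0$. Put $\Delta_\eps\eta=(\eps^{1-l}\eta^i_l)_{i,l}$. For all small $\eps>0$,
\[
\big(\Psi\circ\Delta_\eps,\ (\eps^{\gamma_i}K_i\circ\Delta_\eps)_i,\ \eps\lambda\big)
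\]
is a certificate satisfying Assumption \ref{as:reg} with reserve $\rho$. The projection of $\Omega$ onto the outputs is unchanged.
\end{theorem}

\begin{proof}
Under the scaled feedback, $\xi=\Delta_\eps\eta$ satisfies $\dot\xi=\eps F(\xi)$. Hence $D$ is replaced by $\eps D\circ\Delta_\eps$. Since $\Delta_\eps$ fixes $y$, the certificate conditions and the projection are preserved. The set $\Delta_\eps^{-1}\overline\Omega$ is within $O(\eps)$ of the compact rest set, so it lies in $W_0$ for small $\eps$. On its preimage, the feedback equals $-A^{-1}a+O(\eps)$.
\end{proof}

\subsection{Reach-avoid Guarantees under Zero-Order Hold}\label{sec:zoh}

The MPC argument uses the following property.

\begin{definition}[Sampled progress]
Property $P(M,\delta)$ holds at period $T$ if every $x_0\notin\XT$ with $\Psi(x_0)>\delta$ admits a step input with values in $\U$ such that the trajectory either arrives by time $MT$, or stays in $\XS$ on $[0,MT]$ and satisfies
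\begin{equation}\label{eq:prog}
\Psi(x(MT))-\delta\ge e^{\lambda MT}\big(\Psi(x_0)-\delta\big).
\end{equation}
\end{definition}

By Assumption \ref{as:reg}, trajectories from $\XR$ with inputs in $\U$ stay in $\eta^{-1}(W)$ for a uniform positive time. During that time, $|x(t)-x_0|\le Ct$ and
\begin{equation}\label{eq:dPsi}
\dot\Psi=\lambda\Psi+D+b(x)\cdot\big(u-\kappa(x)\big),
\end{equation}
where $b=A^\top(\partial\Psi/\partial\eta^i_{\gamma_i})_i$. The functions $b$, $\kappa$ and $D$ are bounded and Lipschitz on the sets involved. We abbreviate $\Psi_0=\Psi(x_0)$.

\begin{lemma}\label{lem:second}
Under Assumptions \ref{as:sets} and \ref{as:reg}, there are $T_0,C_0>0$ such that $P(1,\delta)$ holds for $T\le T_0$ and $\delta\ge C_0T^2$.
\end{lemma}

\begin{proof}
Let $x^\circ$ be the trajectory under the constant input $\kappa(x_0)$. Apply instead the Euclidean projection
\[
u=\operatorname{proj}_{\U}\Big(\frac1T\int_0^T\kappa(x^\circ(t))\,dt\Big).
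\]
Projection is nonexpansive and $\kappa(x_0)\in\U$, so $|u-\kappa(x_0)|\le CT$. Consequently $|u-\kappa(x(t))|\le CT$, and Gr\"onwall's inequality gives $|x(t)-x^\circ(t)|\le CT^2$.

As long as $x\in\XR\setminus\XT$, \eqref{eq:dPsi} yields $\Psi\ge\Psi_0-CT^2$. This lower bound is positive for large $C_0$. Hence the trajectory either arrives or stays in $\XR\setminus\XT$ on $[0,T]$.

In the latter case, the mean $\bar\kappa$ of $\kappa(x(t))$ over $[0,T]$ lies in $\U$ by convexity. Nonexpansiveness gives $|u-\bar\kappa|\le CT^2$. Therefore
\begin{multline*}
\int_0^Te^{\lambda(T-t)}b(x)\cdot(u-\kappa(x))\,dt\\
=T\,b(x_0)\cdot(u-\bar\kappa)+O(T^3)=O(T^3).
\end{multline*}
So $\Psi(x(T))\ge e^{\lambda T}\Psi_0-CT^3$. Since $(e^{\lambda T}-1)\delta\ge\lambda C_0T^3$, inequality \eqref{eq:prog} follows for large $C_0$.
\end{proof}

Removing the margin requires conditions on the boundary. Define the set of \emph{degenerate corners}
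\[
\mathcal K=\{y:\psi=\phi=0,\ \partial_i\psi=0\text{ whenever }\gamma_i=\gamma_{\min}\}.
\]

\begin{assumption}\label{as:bdry}
The gradient $\nabla\psi$ does not vanish on $\{\psi=0\}$. Moreover, $D(\eta)\ge0$ whenever $y\in\YS$ lies in some fixed neighborhood of $\mathcal K$.
\end{assumption}

Given the first condition, the second is vacuous if all $\gamma_i$ are equal, or if $\psi$ and $\phi$ have no common zero. It also holds if \eqref{eq:cert} was certified for a smaller target $\{\phi<-\sigma\}$, with any $\sigma>0$. Set
\[
M_\gamma=\begin{cases}\gamma_{\max},&\text{if all $\gamma_i$ are equal},\\ \gamma_{\max}+1,&\text{otherwise}.\end{cases}
\]

\begin{lemma}\label{lem:zero}
Let Assumptions \ref{as:sets}--\ref{as:bdry} hold with $\rho>0$. There are $T_1,C_1>0$ such that $P(M_\gamma,0)$ holds for $T\le\min\{T_1,\rho/C_1\}$. These constants depend on $\U$ only through a bound on $|u|$, and not on $\rho$.
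\end{lemma}

\begin{proof}
Put $M=M_\gamma$, $H=MT$ and $s(t)=\min\{t,H-t\}$. Fix $x_0\in\XR\setminus\XT$ and let $\eta_0=\eta(x_0)$. The \emph{reference} $\bar\eta$ solves $\dot{\bar\eta}=F(\bar\eta)$ from $\eta_0$, and $\bar y$ is its output. We cancel the hold error at time $H$, and then shape the remaining error so that it cannot cause a safety violation.

\emph{Step 1: Error equation.} For a step function $w$, apply
\[
u=\kappa(x_0)+A(x_0)^{-1}w.
\]
This input is admissible if $\|w\|_\infty\le\rho/C$. The error $z=y-\bar y$ satisfies $z_i^{(\gamma_i)}=w_i+d_i$ with zero initial data, where
\[
d=a(x)-a(x_0)+(A(x)-A(x_0))u-K(\bar\eta)+K(\eta_0).
\]
Uniformly over admissible $w$, we have $|d(t)|\le Ct$, and $d$ is $C$-Lipschitz on each sampling interval. Also, $d$ depends continuously on $w$ in the supremum norm.

\emph{Step 2: Shaping the error.} A polynomial orthogonal to all step functions on $[0,H]$ has a zero inside each of the $M$ intervals. If its degree is below $\gamma_i\le M$, it vanishes. Step functions therefore realize arbitrary moments of orders $0,\dots,\gamma_i-1$. Choose a linear map $R_i$ into the step functions such that these moments of $R_id_i+d_i$ are zero. Choosing it for $T=1$ and rescaling time gives $\|R_id_i\|_\infty\le C\|d_i\|_\infty$.

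Let $E_i$ be the $\gamma_i$-fold integral of $R_id_i+d_i$ from $0$. Its derivatives of orders $0,\dots,\gamma_i-1$ vanish at both $0$ and $H$, so
\begin{equation}\label{eq:E}
|E_i(t)|\le CT\,s(t)^{\gamma_i}.
\end{equation}
Now let $p$ be a step function depending continuously on $w$, with $\|p\|_\infty\le\Lambda T$. The map $w\mapsto(R_id_i+p_i)_i$ sends the finite-dimensional ball $\|w\|_\infty\le(C+\Lambda)T$ into itself, provided that this ball is admissible. This is the only use of the size of $\rho$. By Brouwer's theorem, some admissible input gives
\begin{equation}\label{eq:z}
z_i=E_i+P_i,
\end{equation}
where $P_i$ is the $\gamma_i$-fold integral of $p_i$ from $0$. The constant in \eqref{eq:E} does not depend on $\Lambda$.

We build $P_i$ from the distribution function $S_r$ of a sum of $r$ independent uniform variables on $[0,1]$. This is a $\mathcal C^{r-1}$ spline of degree $r$ with integer knots. It equals $t^r/r!$ on $[0,1]$, increases strictly on $[0,r]$, and equals $1$ on $[r,\infty)$. Hence, for some $c_1>0$,
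\begin{equation}\label{eq:S}
c_1t^r\le T^rS_r(t/T)\le t^r\qquad(0\le t\le H).
\end{equation}

\emph{Step 3: Localization.} The closure $Z$ of $\{\eta\in\Omega:y\notin\YT\}$ is compact. It suffices to treat $\eta_0$ in a neighborhood of each $\eta^*\in Z$, with constants depending on $\eta^*$, and take a finite subcover. Shrinking the neighborhood and $T$ keeps the reference and all admissible trajectories arbitrarily close to $\eta^*$. Let $y^*$ be the output of $\eta^*$. Since $D(\eta^*)\ge0$ and $\psi(y^*)\ge0$, four cases cover $Z$.

\emph{Case 1: $D(\eta^*)>0$.} Hold $\kappa(x_0)$. By \eqref{eq:dPsi}, $\dot\Psi\ge\lambda\Psi+D-CT\ge\lambda\Psi$, which gives safety and \eqref{eq:prog}.

\emph{Case 2: $\psi(y^*)>0$.} The reference and all admissible trajectories are safe on $[0,H]$. If $\bar y$ avoids $\YT$, then $\Psi(\bar\eta(H))\ge e^{\lambda H}\Psi_0$, and the choice $p=0$ gives $\eta(H)=\bar\eta(H)$. Otherwise $\bar y(t_*)\in\YT$ for some $t_*\in(0,H]$. We then seek a constant $w$ with
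\[
w_i=-\frac{\gamma_i}{t_*^{\gamma_i}}\int_0^{t_*}(t_*-t)^{\gamma_i-1}d_i(t)\,dt.
\]
The right side is continuous in $w$ and bounded by $CT$, so Brouwer's theorem gives a solution. For it $z(t_*)=0$, and the trajectory arrives.

In the remaining cases $\psi(y^*)=0=\Psi(\eta^*)$. The function $q=\psi-\Psi\ge0$ then has a minimum at $\eta^*$, so $\nabla q(\eta^*)=0$.

\emph{Case 3: $\psi(y^*)=0$ and $\partial_j\psi(y^*)\ne0$ for some $j$ with $\gamma_j=r:=\gamma_{\min}$.} There are $\sigma\in\{-1,1\}$ and $\nu>0$ with $\sigma\,\partial\Psi/\partial y_j\ge\nu$ near $\eta^*$. In \eqref{eq:z}, take
\[
P_j(t)=\sigma\Lambda T^{r+1}S_r(t/T),\qquad P_i=0\quad(i\ne j),
\]
with $\Lambda\ge1$. Then $\|p\|_\infty\le C\Lambda T$ and $|z(t)|\le C\Lambda Tt^r$.

Let $\zeta(t)$ be $\bar\eta(t)$ with its output coordinates replaced by $y(t)$. By \eqref{eq:E}, \eqref{eq:S} and the mean value theorem,
\[
\Psi(\zeta(t))-\Psi(\bar\eta(t))\ge(\nu c_1\Lambda-C)\,Tt^r.
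\]
As long as $y\in\YS\setminus\YT$, we have $D(\zeta)\ge0$ and thus $D(\bar\eta)\ge-C|z|$. This holds even if the reference enters the target. Integration gives $\Psi(\bar\eta(t))\ge e^{\lambda t}\Psi_0-C\Lambda Tt^{r+1}$. Choosing first $\Lambda$ large and then $T$ small, we obtain
\begin{equation}\label{eq:push}
\psi(y(t))\ge\Psi(\zeta(t))\ge e^{\lambda t}\Psi_0>0
\end{equation}
up to the first exit from $\YS\setminus\YT$. So either the trajectory arrives, or \eqref{eq:push} holds on $[0,H]$. At time $H$, the derivatives of $z_i$ of orders $1,\dots,\gamma_i-1$ vanish. Hence $\eta(H)=\zeta(H)$, and \eqref{eq:prog} follows.

\emph{Case 4: $\psi(y^*)=D(\eta^*)=0$, and $\partial_i\psi(y^*)=0$ whenever $\gamma_i=\gamma_{\min}$.} This occurs only for unequal relative degrees. A correction in a high-degree channel can now be weaker than the hold error of a low-degree channel. The Appendix shows that \eqref{eq:cert} forces the reference to bend away from the boundary quadratically. It uses this to construct a safe trajectory with $\eta(H)=\bar\eta(H)$ and $\Psi(\bar\eta(H))\ge e^{\lambda H}\Psi_0$.
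\end{proof}

\subsection{Reach-avoid MPC with Feasibility and Arrival Guarantees}\label{sec:mpc}

Fix a base horizon $N\ge1$, a cycle length $M$, a margin $\delta\ge0$ and a level $c\ge0$. Let $j^*$ be the least integer $j\ge0$ with $ce^{\lambda jMT}\ge\Psi_{\max}$, and let $j^*=\infty$ if $c=0$. At step $k$, put
\[
j_k=\min\{\lceil k/M\rceil,j^*\},\qquad N_k=N+Mj_k-k.
\]
Thus $N_k\le N+M-1$. A plan $\mathbf U_k\in\U^{N_k}$ generates the ZOH prediction $\hat x$ of \eqref{eq:sys} from $x_k=x(kT)$. The MPC problem is
\begin{equation}\label{eq:mpc}
\begin{aligned}
&\min_{\mathbf U_k\in\U^{N_k}}\ J(x_k,\mathbf U_k)\quad\text{s.t. (A) or (B)},\\
&\text{(A)}\ \ \hat x\text{ arrives by time }N_kT,\\
&\text{(B)}\ \begin{cases}\hat x(t)\in\XS\quad\forall t\in[0,N_kT],\\
\Psi(\hat x(N_kT))>\delta+ce^{\lambda j_kMT}.\end{cases}
\end{aligned}
\end{equation}
Alternative (A) is included because the certificate need not hold inside the target. For $\delta=c=0$ and $k=0$, (B) is exactly the constraint of \cite[Theorem 2]{ding26}.

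\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:sets} and \ref{as:reg} hold, and choose one of the following designs.
\begin{enumerate}
\item[(a)] $M=1$, $\delta=C_0T^2$ and $T\le T_0$.
\item[(b)] If $\rho>0$ and Assumption \ref{as:bdry} holds: $M=M_\gamma$, $\delta=0$ and $T\le\min\{T_1,\rho/C_1\}$.
\end{enumerate}
The constants are those of Lemmas \ref{lem:second} and \ref{lem:zero}, and do not depend on $x_0$, $N$, $c$ or $J$. Suppose that \eqref{eq:mpc} is feasible at $k=0$ from $x_0\notin\XT$. At each step, apply the first input of any feasible plan. Then:
\begin{enumerate}
\item[(i)] Until arrival, \eqref{eq:mpc} is feasible at every step and $x(t)\in\XS$ at all times.
\item[(ii)] If $c>0$, the closed loop arrives no later than
\begin{equation}\label{eq:deadline}
(N+M)T+\lambda^{-1}\ln^+(\Psi_{\max}/c).
\end{equation}
\end{enumerate}
Every initial state that is feasible for $c=0$ is feasible for all small $c>0$. If $M$ divides $N$, every $x_0\notin\XT$ with $\Psi(x_0)>\delta$ is feasible for $0\le c<e^{\lambda NT}(\Psi(x_0)-\delta)$.
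\end{theorem}

\begin{proof}
In both designs $P(M,\delta)$ holds. Take a feasible plan at step $k$, and suppose that the closed loop has not arrived by time $(k+1)T$. Either alternative in \eqref{eq:mpc} gives safety on this sampling interval. Delete the first input of the plan.

If the plan satisfies (A), its arrival time exceeds $T$, so $N_k\ge2$. Since $N_{k+1}\ge N_k-1$, the remaining inputs, padded arbitrarily, satisfy (A) at step $k+1$.

Otherwise the plan satisfies (B) and ends outside $\XT$. Condition (B) forces $j_k<j^*$, so $N_{k+1}\ge N$. If $j_{k+1}=j_k$, the remaining inputs satisfy (B). If $j_{k+1}=j_k+1$, append the $M$ inputs supplied by $P(M,\delta)$ at the terminal state. The new plan either arrives, or stays safe and multiplies the terminal value of $\Psi-\delta$ by at least $e^{\lambda MT}$. In both cases it is feasible. Induction proves (i).

Let $c>0$. Once $j_k=j^*$, (B) is impossible. Every feasible plan then arrives by the fixed absolute time $(N+Mj^*)T$. By (i), the closed loop arrives at the latest during the step with $N_k=1$. The definition of $j^*$ gives \eqref{eq:deadline}.

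The claim about small $c$ holds because the terminal inequality is strict. The last claim follows by applying $P(M,\delta)$ up to $N/M$ times.
\end{proof}

\begin{remark}
Design (b) covers every initial state at which the problem of \cite{ding26} is feasible, and it does not require an optimal plan. If $M$ divides $N$ and $x_0\in\XR\setminus\XT$, the choice $c=e^{\lambda(N-1)T}\Psi(x_0)$ gives arrival by
\[
\max\{NT,\ \lambda^{-1}\ln(\Psi_{\max}/\Psi(x_0))\}+(M+1)T.
\]
The logarithmic term is the continuous-time bound implied by \eqref{eq:cert}. The loss of exponential rate noted in \cite{ding26} is therefore avoidable.
\end{remark}

\section{Examples}

Three linear systems show that the margins above are sharp in order. Each uses a polynomial certificate from Lemma \ref{lem:back} with $\lambda=1/4$ and satisfies Assumptions \ref{as:sets}--\ref{as:bdry}. As required in \cite{ding26}, $\psi$ has a unique maximizer, which lies in the target. Throughout, $T$ is sufficiently small.

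\begin{example}[Holding the feedback needs order $T$]\label{ex:hold}
Identify $\R^2$ with $\mathbb C$. Let $\dot y=u$ with $\U=[-2,2]^2$, and
\[
\psi=1-|y|^2,\quad \YT=\{|y|<\tfrac12\},\quad k_1=(\mathrm i-\psi/2)y.
\]
Then $\nabla\psi\cdot k_1=|y|^2\psi$, so $\Psi=\psi$ is a certificate with positive reserve. Holding $k_1(y_k)$ gives
\[
|y_{k+1}|^2\ge|y_k|^2\big(1+T(T-\psi(y_k))\big).
\]
If $0<\psi(y_0)<T$, the radius grows geometrically, and the state leaves $\YS$ without meeting $\YT$. Thus the first-order sampling condition in \cite[Lemma 2]{ding26} is necessary for the controller used there. Theorem \ref{thm:main}(b) covers the whole open disc with one period.
\end{example}

\begin{example}[A fixed horizon needs order $T^2$]
Let
\[
\dot y=v,\qquad\dot v=3v+u,\qquad|u|\le9,
\]
with $\psi=y-y^2/2$ and $\YT=(\frac12,\frac32)$. Take $k_1=\psi\psi'$ and $\mu_1=1$. Then
\[
\Psi=\psi-\tfrac12(v-k_1)^2,\quad
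\kappa=(k_1'-3)v+\tfrac18(v-k_1)+\psi'.
\]
On $[0,2]\times[-2,2]\supset\XR$ we have $|k_1|\le\frac12$ and $-\frac12\le k_1'\le1$. Hence $|\kappa|<8.5$, and the reserve is positive.

Let $M=1$, $c=0$, $0\le\delta\le T^2/9$ and $NT\le1/8$. We exhibit a feasible initial state from which \eqref{eq:mpc} is infeasible at $k=1$, whatever input is applied.

Eliminating a constant input from the solution gives
\begin{equation}\label{eq:elim}
y(T)-\theta_-v(T)=y(0)+\theta_+v(0),
\end{equation}
where $\theta_-=\frac13-\frac T{e^{3T}-1}$ and $\theta_+=T-\theta_-$. Thus $\theta_\pm=T/2\pm T^2/4+O(T^4)$.

For $|\theta|\le T$, let $\ell(\theta)=\inf\{y+\theta v:\Psi>\delta\}$. The set $\{\Psi>\delta\}$ contains $(T^2,0)$, and $|v|\le2\sqrt{2y}$ on it. So only points with $y=O(T^2)$ and $v=O(T)$ affect the infimum. For them, $\Psi=y(1+v)-v^2/2+O(T^4)$, and the boundary is
\[
y=\delta+\tfrac12v^2-v(\delta+\tfrac12v^2)+O(T^4).
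\]
Minimizing gives $\ell(\theta)=\delta-\theta^2/2+\theta\delta+\theta^3/2+O(T^4)$. Therefore
\[
\ell(-\theta_-)-\ell(\theta_+)=T^3/8-T\delta+O(T^4)>0.
\]
Choose $(y_f,v_f)$ with $\Psi>\delta$ and $y_f+\theta_+v_f<\ell(-\theta_-)$. Since $\ell(-\theta_-)<0$, we have $v_f<0$, $v_f=O(T)$ and $y_f=O(T^2)$.

Define $x_0$ by running the system backward from this point for time $NT$ with $u=9$. On this arc $-3<v<0$, so $0<y\le y_f+3/8<1/2$. Thus $x_0$ is feasible.

Both state components are monotone in the input. Every admissible input from $x_0$ therefore gives $y(NT)\le y_f$ and $v(NT)\le v_f$. It also gives $y<1/2$ up to time $(N+1)T$, which excludes (A) at $k=1$. By \eqref{eq:elim}, $y-\theta_-v<\ell(-\theta_-)$ at time $(N+1)T$. Hence $\Psi\le\delta$ there, which excludes (B).

In particular, the untightened fixed-horizon scheme of \cite{ding26} has no state-independent sampling bound in general. For relative degree two, the cycle length $M_\gamma=2$ is the smallest possible.
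\end{example}

\begin{example}[Zero reserve needs order $T^2$]
Keep $\psi$, $\YT$ and $k_1$ from Example \ref{ex:hold}, but let
\[
\dot y=(1+\mathrm i)y+u,\qquad|u|\le1.
\]
Now $|\kappa|=|y|(3-|y|^2)/2\le1$ on $\YS$, with equality on the boundary, so the reserve is zero. Put
\[
\vartheta=\frac{|e^{(1+\mathrm i)T}-1|}{\sqrt2\,(e^T-1)},\qquad
1-\vartheta^2=\frac{T^2}{12}+O(T^4).
\]
Every ZOH input satisfies
\[
|y_{k+1}|-\vartheta\ge e^T(|y_k|-\vartheta),
\]
and equality is attainable when $|y_k|\ge\vartheta$. Also $\frac d{dt}|y|\ge|y|-1$. If $|y_0|>\vartheta$, then $|y(t)|\ge\vartheta-T>1/2$ for all $t$, and $|y_k|\to\infty$. No ZOH policy arrives or stays safe.

Nevertheless, for $0\le\delta<1-\vartheta^2$, $c=0$ and any $N$, some such state is initially feasible. Take $|y_0|$ just above $\vartheta$ and use the inputs attaining equality. The prediction ends in $\{\psi>\delta\}$. It is safe between samples, because a trajectory that reaches $|y|\ge1$ cannot return. So no cycle length removes the second-order margin.
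\end{example}

\section{Conclusion}

For systems with a vector relative degree and a regular certificate, the worst-case terminal margin of fixed-horizon reach-avoid MPC has order $T^2$. An input reserve and a short horizon cycle reduce it to zero under Assumption \ref{as:bdry}, and an increasing terminal level enforces arrival. The results concern the nominal model, and the sampling bound of Lemma \ref{lem:zero} comes from a compactness argument. Disturbances, numerical values for that bound, and the necessity of the corner condition remain open.

\section*{Appendix}

\subsection*{Case 4 in the proof of Lemma \ref{lem:zero}}

Since $\nabla\psi(y^*)\ne0$, there is an index $j$ with $\partial_j\psi(y^*)\ne0$. Necessarily $\gamma_j>\gamma_{\min}$, so $\gamma_j\ge2$ and $M=\gamma_{\max}+1$.

Either $\phi(y^*)>0$ or $y^*\in\mathcal K$. By \eqref{eq:cert} or Assumption \ref{as:bdry}, respectively, $D\ge0$ at all nearby points with a safe output. Therefore
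\begin{equation}\label{eq:ref}
\Psi(\bar\eta(t))\ge e^{\lambda t}\Psi_0>0\qquad(0\le t\le H).
\end{equation}
It remains to find a safe trajectory with $\eta(H)=\bar\eta(H)$.

\emph{1) Quadratic separation.} Let $Q=\nabla^2q(\eta^*)\succeq0$, and let $e$ be the unit vector of the coordinate $\eta^j_2$. The points $\eta^*+\alpha e$ have output $y^*\in\overline{\YS\setminus\YT}$. By continuity, $D(\eta^*+\alpha e)\ge0$ for both signs of $\alpha$. Write
\[
D=\mathcal L_F\psi-\nabla q\cdot F-\lambda\psi+\lambda q.
\]
Channels of degree one contribute nothing to $\mathcal L_F\psi$ at these points, because $\partial_i\psi(y^*)=0$ for them. Hence
\[
D(\eta^*+\alpha e)=\alpha\big(\partial_j\psi(y^*)-e^\top QF(\eta^*)\big)+o(\alpha).
\]
The coefficient of $\alpha$ must vanish. Thus $QF(\eta^*)\ne0$, and so $F(\eta^*)^\top QF(\eta^*)>0$.

The derivative of $q\circ\bar\eta$ is Lipschitz, and almost everywhere
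\[
(q\circ\bar\eta)''=F^\top\nabla^2q\,F+\nabla q\cdot\tfrac d{dt}F(\bar\eta).
\]
Here $\frac d{dt}F(\bar\eta)$ is bounded and $\nabla q(\eta^*)=0$. Near $\eta^*$, the right side is therefore at least $2c_0$, where $c_0>0$ depends only on $\eta^*$.

If $t_0$ minimizes $q\circ\bar\eta$ on $[0,H]$, then $q(\bar\eta(t))\ge c_0(t-t_0)^2$. With \eqref{eq:ref}, this gives
\begin{equation}\label{eq:quad}
\psi(\bar y(t))>c_0\tau^2,\qquad\tau:=|t-t_0|.
\end{equation}
The inequality is strict on a compact interval. After moving $t_0$ slightly, we may assume that $s_0:=s(t_0)>0$. All estimates below are uniform in $s_0$.

\emph{2) Prescribing the error at $t_0$.} Let $g=\nabla\psi(\bar y(t_0))$, and let $\eps\in(0,1)$ be chosen at the end. Shrink the neighborhood and $T$ so that $H\le\eps$, and $|g_i|\le\eps$ whenever $\gamma_i=1$. Put $\theta_i=\eps$ if $\gamma_i=1$, and $\theta_i=1$ otherwise. Then
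\begin{equation}\label{eq:theta}
|g_i|\le C\theta_i,\qquad\theta_iH^{\gamma_i-1}\le\eps.
\end{equation}
From here on, $C$ is also independent of $\eps$. Define
\[
\beta_i=s_0^{\gamma_i+1}g_i/\theta_i,\qquad\Gamma=\sum_i\beta_ig_i.
\]
Every term of $\Gamma$ is nonnegative, and $|\beta_i|\le Cs_0^{\gamma_i+1}$.

Consider the spline
\[
B_i(t)=T^{\gamma_i}\big[S_{\gamma_i}(t/T)-S_{\gamma_i}(t/T-M+\gamma_i)\big].
\]
Since $M>\gamma_i$, it is positive on $(0,H)$ and equals $s(t)^{\gamma_i}/\gamma_i!$ on the first and last intervals. Hence $B_i(t)\ge s(t)^{\gamma_i}/C$, and $|B_i^{(\gamma_i)}|\le C$. In \eqref{eq:z}, take
\[
P_i=\frac{\beta_i-E_i(t_0)}{B_i(t_0)}\,B_i.
\]
By \eqref{eq:E}, the coefficient is $O(T)$, and it is continuous in $w$. Step 2 thus gives an admissible input with
\[
z(t_0)=\beta,\qquad\eta(H)=\bar\eta(H),\qquad|z_i^{(\gamma_i)}|\le CT.
\]

\emph{3) The error away from $t_0$.} We claim that
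\begin{equation}\label{eq:near}
|z_i(t)-\beta_i|\le C\tau\,(s_0^{\gamma_i}+\tau^{\gamma_i}).
\end{equation}
Suppose that $t_0\le H/2$, so that $s_0=t_0$. The other case is symmetric, because the derivatives of $z_i$ of order below $\gamma_i$ vanish at both ends.

We first show that $|z_i^{(\gamma_i)}(t)|\le C(s_0+t)$. This is immediate if $s_0+t\ge T$. Otherwise $t$ and $t_0$ both lie in the first interval, where $z_i^{(\gamma_i)}$ is $C$-Lipschitz. By Taylor's theorem, it takes the value $\gamma_i!\,\beta_i/s_0^{\gamma_i}=O(s_0)$ somewhere in $(0,t_0)$, and the bound follows.

Integrating $\gamma_i-1$ times from $0$ gives $|\dot z_i(t)|\le C(s_0+t)^{\gamma_i}$. Integrating once more, from $t_0$, gives \eqref{eq:near}.

\emph{4) Safety.} Since $\psi$ is $\mathcal C^2$ and $\bar y$ has bounded speed,
\[
\psi(y(t))-\psi(\bar y(t))\ge\Gamma+g\cdot(z-\beta)-C(\tau|z|+|z|^2).
\]
By \eqref{eq:theta},
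\[
g_i^2s_0^{2\gamma_i}=\theta_is_0^{\gamma_i-1}\beta_ig_i\le\eps\Gamma,\qquad
|g_i|\tau^{\gamma_i-1}\le C\eps.
\]
So \eqref{eq:near} gives $|g\cdot(z-\beta)|\le C\tau\sqrt{\eps\Gamma}+C\eps\tau^2$.

Next, $s_0^{\gamma_i+1}/\theta_i\le\eps$ implies $|\beta|^2\le\eps\Gamma$. Together with \eqref{eq:near}, this yields $|z|\le\sqrt{\eps\Gamma}+C\eps\tau$. Combining these bounds with \eqref{eq:quad},
\[
\psi(y(t))>c_0\tau^2+\Gamma-C\sqrt\eps\,(\tau^2+\Gamma).
\]
Choose $\eps$ so that $C\sqrt\eps\le\min\{c_0,1\}$. Then $\psi(y(t))>0$ on $[0,H]$. Since $\eta(H)=\bar\eta(H)$, inequality \eqref{eq:ref} gives \eqref{eq:prog} with $\delta=0$. \qed

\end{document}
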